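# Finding the Least Number of Features up to a Constant Factor on Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the least number of features that separates two classes is hard even to approximate. We show that this changes once the data carry some noise. Take $n$ arbitrary points of $[-1,1]^d$, perturb each entry by Gaussian noise of standard deviation $\sigma$, and only then choose the labels. If $k$ features separate the classes, a polynomial-time extension of the Support Feature Machine separates them with $O(\sigma^{-4}(k+\log d\log\log d))$ features, provided that $n$ is polynomial in $d$ and $k\le\sigma^4d^{1-\varepsilon}$. Without these two restrictions it uses $\sigma^{-2}k$ features up to logarithmic factors. Both bounds hold for all labellings at once. The exponent 2 is optimal if negatively spiked sparse PCA is as hard as conjectured.

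**Keywords:** Feature selection, zero-norm minimisation, support feature machine, smoothed analysis, approximation algorithms.

## 1 Introduction

Gene expression profiles and brain images consist of many strongly correlated features, each measured with some noise. One would like to know how few of these features suffice to separate two classes. For worst-case data there is little hope: Amaldi and Kann [1] showed that even a polylogarithmic approximation would give quasi-polynomial algorithms for NP.

Practical methods therefore replace the zero-norm by the one-norm. Weston et al. [20] iterate the L1-SVM. The Support Feature Machine (SFM) of Klement and Martinetz [9,10] normalises the mean margin instead of the smallest one. In [10] they give a necessary condition for its first linear program to find the least number of features, and they argue heuristically that averaging over many points makes this condition easier to meet. How close an efficient method can come to the optimum is left open.

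Here, we address this question in the smoothed model of Spielman and Teng [17]. The data are arbitrary apart from a Gaussian perturbation, and the labels may depend on the perturbation. We assume no margin, no bound on the correlations of the unperturbed features and no minimum size of the relevant weights. For a fixed noise level and polynomially many points, we approximate the optimum $k$ within a constant factor whenever $\log d\log\log d\le k\le d^{1-\varepsilon}$ (Theorem 3). For all parameter values we obtain the factor $\sigma^{-2}$ up to logarithms (Theorem 2). The core is a rigorous version of the averaging principle (Theorem 1): a suitably weighted SFM either leaves few points near its hyperplane, or points almost in the direction of an optimal solution.

To our knowledge, no such guarantee was known. Maurey's sampling method [13] bounds the number of features in terms of the margin, which typically decays like a power of $n$. Plan and Vershynin [14] analysed the linear program of the SFM as an estimator for standard Gaussian data. On such data, hard thresholding estimates a sparse weight vector at a nearly optimal rate [3,12], but the estimate need not separate the training set. We borrow the idea of shrinking a one-norm ball around a thresholded estimate from Zhang [21], who treats isotropic log-concave data, and from Kelner et al. [7], who combine it with reweighting for linear equations. Other borrowed tools are credited where they appear.

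Section 2 describes the model and the method. Section 3 gives artificial datasets on which the existing linear programs are far from optimal. Section 4 proves the guarantees and the conditional lower bound.

## 2 Zero-Norm Minimisation on Perturbed Data

Let $a_1,\dots,a_n\in[-1,1]^d$ be arbitrary and let $0<\sigma\le1$. The feature vectors are
$$x_i=a_i+\sigma g_i,\qquad g_1,\dots,g_n\sim\mathcal N(0,I_d)\ \text{independent}.$$
The labels $y_i\in\{-1,+1\}$ may be any function of $x_1,\dots,x_n$. As in [10], we write $z_i=y_ix_i$, $Z=(z_1,\dots,z_n)$ and $\bar z=\frac1n\sum_iz_i$. A *separator* is a vector $w\ne0$ with $Z^Tw\ge0$. We assume that one exists, and we want to
$$\text{minimise }\|w\|_0\quad\text{subject to}\quad Z^Tw\ge0,\ \ w\neq0.\tag{1}$$
The optimal value of (1) is denoted by $k$. The first iteration of the SFM is the linear program
$$\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^Tw\ge0,\ \ \bar z^Tw=1.\tag{2}$$
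Almost surely $Z$ has full rank. Then (2) is feasible, and a basic solution has at most $n+1$ non-zero entries.

Throughout, $L=\lceil\ln(3nd)\rceil$. The letter $C$ denotes absolute constants that may change from line to line. The vector $[w]_k$ keeps the $k$ entries of $w$ that are largest in absolute value and sets the others to zero. We compute with exact reals and count a linear or convex quadratic program as a polynomial-time operation.

**The weighted SFM.** Suppose for now that $k$ is known, and set
$$D=6\Theta/\sigma,\qquad\rho=\sqrt{2k}\,D,\qquad m=C_0(k/\sigma^2+L)L.$$
The absolute constants $\Theta,C_0\ge1$ are fixed in Section 4.2. Define
$$\psi(t)=\int_t^\infty e^{-s^2/2}\,ds,\qquad\Psi(w)=\sum_i\psi(z_i^Tw),\qquad\bar z(w)=-\nabla\Psi(w)=\sum_ie^{-(z_i^Tw)^2/2}z_i .$$
Thus $\Psi$ is a soft count of the points near the hyperplane. For $t\ge0$ the function $\psi$ is convex and satisfies
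$$e^{-1}e^{-t^2}\le\psi(t)\le2e^{-t^2/2},\qquad\psi(1)>1/3.\tag{3}$$
For a centre $c$, let $\Omega(c)=\{w: Z^Tw\ge0,\ \|w-c\|_1\le\rho\}$. We call $w\in\Omega(c)$ *stable* if
$$\bar z(w)^T(w'-w)\le1\quad\text{for all }w'\in\Omega(c).\tag{4}$$

Frank and Wolfe's method [4] finds a stable point. Each step maximises $\bar z(w)^Tw'$ over $w'\in\Omega(c)$. For $c=w=0$, this is (2) up to scaling. Let $\Gamma=1+4n\rho^2\max_{ij}x_{ij}^2$. Since $|\psi''|\le1$, a step of relative length $1/\Gamma$ towards the maximiser lowers $\Psi$ by at least $1/(2\Gamma)$ whenever (4) fails. As $0\le\Psi\le2n$ on $\Omega(c)$, at most $4n\Gamma$ steps are needed.

**Search.**

1. Set $t=0$ and start with the single centre $c=0$.
2. For each centre $c$ with $\Omega(c)\ne\emptyset$, compute a stable $w\in\Omega(c)$.
3. If one of these points has $\Psi(w)\le m$, return the pair $(c,w)$.
4. Otherwise take as new centres the vectors $\pm2^{t+1}D\,[w]_k/\|w\|_2$ for all non-zero $w$ from Step 2. Increase $t$ by one, and go to Step 2 if $2^t<2n$.

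Fewer than $4n$ centres are visited, and each has at most $k$ non-zero entries.

**Rounding.** The returned vector $w$ may be dense. Let $\gamma_i=z_i^Tw$ be its margins. Lemma 3 below provides a randomised map $\operatorname{round}(h,J,\tau)$ that makes $h$ sparse, keeps the margins indexed by $J$ and changes the others by about $\tau$. We use it in two ways.

- **Rounding A.** With $J=\{i:\gamma_i\le1\}$, output $c+\operatorname{round}(w-c,J,(2L)^{-1/2})$.
- **Rounding B.** Set $p_0=2c$ and $T=\lceil\log_4\ln m\rceil$. For $t=0,\dots,T$, let $h_t$ solve the L1-SVM problem
$$\text{minimise }\|h\|_1\quad\text{subject to}\quad z_i^T(p_t+h)\ge2^{-t}(\gamma_i+\tfrac12)\ \ \forall i,\tag{5}$$
and set $p_{t+1}=p_t+\operatorname{round}(h_t,\emptyset,4^{-t}/32)$. Output $p_{T+1}$.

The complete method, which we call the *localised SFM*, runs the search and both roundings for every trial value $k=1,\dots,d$. Runs that fail are abandoned. It returns the sparsest separator among the outputs and a basic solution of (2). It needs $\sigma$ but not the $a_i$. On the event of Lemma 2 below, its expected running time is polynomial in $n$, $d$ and $1/\sigma$.

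## 3 Two Artificial Datasets

The theoretical comparison in [10] concerns the first linear program of each method. Neither program alone gives a good approximation in our model. Both examples use the counting bound of Lemma 1 below.

**Proposition 1.** *For even $n\to\infty$, $d=n^4+1$ and $\sigma=1/(20\sqrt L)$, there are data such that, with probability tending to one, $k=1$ but every solution of (2) uses at least $n/(CL)$ features.*

*Proof.* Let all labels be $+1$. (Negating half of the points together with their labels would balance the classes.) Put $a_{i1}=1/8$. For $j\ge2$, put $a_{ij}=1$ if $i\le n/2$ and $a_{ij}=1/n$ otherwise. Let $\delta=n^{-1/2}$. By Gaussian tail bounds, with probability tending to one:

- feature 1 separates the data, and so does the average of features $2,\dots,d$;
- $|\bar z_1|\le1/4$, and $|\bar z_j-1/2|\le\delta$ for $j\ge2$.

A solution $w$ of (2) therefore satisfies
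$$\|w\|_1\le(\tfrac12-\delta)^{-1},\qquad1\le(\tfrac12+\delta)\|w\|_1-|w_1|/4 .$$
For large $n$ this gives $1\le\|w\|_1\le3$ and $|w_1|\le17\delta$. Hence $a_i^Tw\le3/\sqrt n$ for $i>n/2$.

Let $K=\|w\|_0$. If $K>\sigma^2n/9$ we are done. Otherwise $\sigma\|w\|_2\ge\sigma/\sqrt K\ge3/\sqrt n$. An independent copy of $x_i$ with $i>n/2$ then falls into $\{x:x^Tw<0\}$ with probability at least $0.15$. This halfspace contains no data point, so Lemma 1 gives $0.075\,n\le CKL$. □

For the L1-SVM, take $a_i=0$, $\sigma=1$, $d=n$ and $y_i=\operatorname{sign}x_{i1}$, so that again $k=1$. By [18, Theorem 1], its prediction error is at least $(n\sqrt{\ln n})^{-1/3}/C$ with probability tending to one. By Lemma 1, a separator with $K$ features has prediction error at most $CKL/n$. So the L1-SVM uses at least $n^{2/3}/(CL^{7/6})$ features.

On both datasets, Theorem 2 shows that the localised SFM uses $O(\log^2n)$ features.

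## 4 Near-Optimality of the Localised Support Feature Machine

We first collect two properties of perturbed data and construct the rounding map. Then we derive the optimality condition and show that the search succeeds. Finally, we analyse the two roundings and the dependence on $\sigma$. Sauer's lemma, Gaussian concentration and integration by parts, symmetrisation, contraction and the bounded differences inequality are used in their textbook forms [19].

### 4.1 Preliminaries

A set is *$s$-simple* if it is a Boolean combination of at most six halfspaces $\{x:p^Tx\le b\}$ with $\|p\|_0\le s$. A function $f:\mathbb R^d\to[0,1]$ is $s$-simple if all sets $\{f>t\}$ are. With independent copies $\tilde x_i$ of the $x_i$, write
$$N(f)=\sum_if(x_i),\qquad\mu(f)=\sum_i\mathbb E_{\tilde x_i}f(\tilde x_i).$$
The following relative Vapnik–Chervonenkis inequality holds for any independent points.

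**Lemma 1.** *With probability at least $1-e^{-L}$, for every $s\ge1$ and every $s$-simple $f$,*
$$N(f)\le3\mu(f)+CsL\qquad\text{and}\qquad\mu(f)\le3N(f)+CsL .$$

*Proof.* By integrating over level sets, it suffices to treat indicator functions. Put $\alpha_i=f(x_i)$ and $\tilde\alpha_i=f(\tilde x_i)$. Jensen's inequality, followed by a random exchange of $x_i$ and $\tilde x_i$, gives
$$\mathbb E\sup_fe^{(N(f)-3\mu(f))/2}\le\mathbb E\sup_f\prod_ie^{\epsilon_i(\alpha_i-\tilde\alpha_i)-(\alpha_i+\tilde\alpha_i)/2}$$
with independent random signs $\epsilon_i$. By Sauer's lemma, the $s$-simple sets induce at most $C\big(d^s(2n+1)^{s+1}\big)^6\le e^{CsL}$ patterns on the $2n$ points. For each pattern, the product has expectation at most one over the signs, because $\cosh1\le e^{1/2}$. So the right-hand side is at most $e^{CsL}$. The same argument applies to $\mu(f)-3N(f)$. Markov's inequality and a union bound over $s$ finish the proof. □

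A point $x_i$ is *heavy* for a feature set $S$ if $\sum_{j\in S}x_{ij}^2>40|S|$.

**Lemma 2.** *With probability at least $1-e^{-L}$, all $|x_{ij}|\le4\sqrt L$, and every feature set $S$ with $|S|\ge L$ has fewer than $L$ heavy points.*

*Proof.* The first claim fails with probability at most $2nd\,e^{-9L/2}\le e^{-3L}$. Let $|S|=t\ge L$. A heavy point has $\sum_{j\in S}g_{ij}^2>19t$, which has probability at most $2^{t/2}e^{-19t/4}\le e^{-4t}$. Thus some set of size $t$ has $L$ heavy points with probability at most $n^Ld^te^{-4tL}\le e^{-2tL}$. Sum over $t\ge L\ge2$. □

The events of Lemmas 1 and 2 do not involve the labels. In Lemma 3 and in Sections 4.2 and 4.3 we fix data for which both hold. This is why the results cover all labellings at once.

Let $\|Y\|_{\rm sg}=\inf\{\tau:\mathbb Ee^{Y^2/\tau^2}\le2\}$ be the subgaussian norm. If $\|Y\|_{\rm sg}\le\tau$, then $P(|Y|\ge t)\le2e^{-t^2/\tau^2}$. The rounding map uses the Gaussian projection of Rothvoss [16] and the multiplicative update of Reis and Rothvoss [15].

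**Lemma 3.** *Given $h\in\mathbb R^d$, $J\subseteq\{1,\dots,n\}$ and $\tau>0$, one can sample in expected polynomial time a vector $h'=\operatorname{round}(h,J,\tau)$ such that*

1. $\|h'\|_0\le C(\|h\|_1^2/\tau^2+|J|+L)$ *and* $\|h'-h\|_2\le\tau$;
2. $x_i^Th'=x_i^Th$ *for all* $i\in J$;
3. $\|x_i^T(h'-h)\|_{\rm sg}\le\tau$ *for all* $i$.

*Proof.* Let $R=\|h\|_1$, and fix an integer $K\ge16(|J|+L)$. We repeat the following stage while $h$ has $\ell>K$ non-zero entries.

Let $S$ index the $t=\lfloor\ell/2\rfloor$ non-zero entries of smallest absolute value. Then $|h_j|\le2R/\ell$ on $S$, and $t\ge K/2$. Let $W\subseteq\mathbb R^S$ be the subspace defined by
$$\sum_{j\in S}\chi_j|h_j|=0,\qquad\sum_{j\in S}\chi_jh_jx_{ij}=0\quad\text{if }i\in J\text{ or }x_i\text{ is heavy for }S.$$
Its codimension is at most $|J|+L\le t/8$. Draw $g\sim\mathcal N(0,I_S)$, and let $\chi$ be the Euclidean projection of $8g$ onto the polytope $W\cap[-1,1]^S$.

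The map $g\mapsto\chi$ is odd, 8-Lipschitz and piecewise affine. Almost everywhere its divergence is $8\dim F$, where $F$ is the smallest face containing $\chi$. Gaussian integration by parts gives
$$8\,\mathbb E\dim F=\mathbb E\,g^T\chi\le\mathbb E\|g\|_1\le t.$$
At least $\dim W-\dim F$ entries of $\chi$ equal $\pm1$, so the expected number of such entries is at least $3t/4$. By symmetry, the expected number equal to $-1$ is at least $3t/8$. Hence, with probability at least $1/6$, at least $t/4\ge\ell/12$ entries equal $-1$.

We redraw $g$ until this happens, and replace $h_j$ by $(1+\chi_j)h_j$ for $j\in S$. This preserves $\|h\|_1$ and reduces the support size to at most $11\ell/12$. It moves $h$ by at most $2R/\sqrt\ell$ in the two-norm.

If $i\in J$ or $x_i$ is heavy, $x_i^Th$ does not change. Otherwise it changes by the inner product of $\chi$ with $(h_jx_{ij})_{j\in S}$, a vector of length at most $(2R/\ell)\sqrt{40t}\le9R/\sqrt\ell$. This inner product is an odd Lipschitz function of $g$. By Gaussian concentration its subgaussian norm is at most $CR/\sqrt\ell$, given the earlier stages. Conditioning on an event of probability at least $1/6$ only affects $C$.

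For each integer $r\ge0$, at most one stage has $K(12/11)^r<\ell\le K(12/11)^{r+1}$. The triangle inequality over $r$ bounds both $\|h'-h\|_2$ and $\|x_i^T(h'-h)\|_{\rm sg}$ by $CR/\sqrt K$. It remains to take $K=\lceil C^2R^2/\tau^2\rceil+16(|J|+L)$. □

### 4.2 Optimality Condition

We need one fact about the normal distribution. Roughly, a widely spread normal variable that is often small must also often have the wrong sign. Define
$$F(U,b)=e^{-b^2/4}\,\mathbf 1\{|U|\le|b|+2\},\qquad H(U,b)=e^{-2b^2}+\mathbf 1\{Ub<0\}.$$

**Lemma 4.** *For every $\eta\in(0,1)$ there is $\theta_0$ with the following property. If $U$ is normal with arbitrary mean and standard deviation $\theta\ge\theta_0$, then $\mathbb EF(U,b)\le\eta\,\mathbb EH(U,b)$ for every $b\in\mathbb R$.*

*Proof.* By symmetry let $b\ge0$. Put $\ell=b+2$ and $\nu=\mathbb EU$. Choose $b_0\ge2$ with $e^{-b_0^2/8}\le\eta$.

If $b\le b_0$, then $P(|U|\le\ell)\le(b_0+2)/\theta\le\eta e^{-2b_0^2}$ for large $\theta_0$, which suffices.

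If $b>b_0$ and $\nu\ge\ell+2b\theta$, then $P(|U|\le\ell)\le e^{-2b^2}$. This suffices because $e^{-b^2/4}\le\eta$.

In the remaining case, $\ell\le2b$ and $\nu<\ell+2b\theta$. For $|u|\le\ell$ and $\theta\ge100$, the density $p$ of $U$ satisfies
$$\ln\frac{p(u)}{p(u-2\ell)}=\frac{2\ell(\nu-u+\ell)}{\theta^2}\le\frac{4b(6b+2b\theta)}{\theta^2}\le\frac{b^2}8 .$$
So $P(|U|\le\ell)\le e^{b^2/8}P(U<0)$, and $\mathbb EF(U,b)\le e^{-b^2/8}P(Ub<0)\le\eta\,\mathbb EH(U,b)$. □

**Theorem 1.** *There is an absolute constant $\Theta$ such that the following holds for every radius $\rho>0$. Let $c$ and $u\in\Omega(c)$ have at most $k$ non-zero entries each, and let $w\in\Omega(c)$ be stable. Then*
$$\Psi(w)\le C(k+\rho^2+L)L\qquad\text{or}\qquad\min_{\alpha\in\mathbb R}\|u-\alpha w\|_2<\Theta/\sigma .$$

*Proof.* Assume that $\sigma\|u-\alpha w\|_2\ge\Theta$ for all $\alpha$. Put $U_i=x_i^Tu$ and $V_i=x_i^Tw$. Since $Z^Tu\ge0$ and $Z^Tw\ge0$, we have
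$$z_i^Tu=|U_i|,\qquad z_i^Tw=|V_i|,\qquad U_iV_i\ge0.$$
Let $Q=\sum_ie^{-V_i^2/2}$. By (3), it is enough to bound $Q$.

*Step 1: stability.* Taking $w'=u$ in (4) gives $\sum_ie^{-V_i^2/2}(|U_i|-|V_i|)\le1$. Let $B=\{i:|U_i|\le|V_i|+1\}$. Outside $B$ we have $|U_i|-|V_i|>1$. On $B$ we have $|U_i|-|V_i|\ge1-(1+|V_i|)$. Therefore
$$Q\le1+\sum_{i\in B}(1+|V_i|)e^{-V_i^2/2}.\tag{6}$$

*Step 2: a sparse substitute for $w$.* Let $\hat w=c+\operatorname{round}(w-c,\emptyset,1/6)$, and let $\xi\sim\mathcal N(0,1/100)$ be independent of $\hat w$. Define the random functions
$$f_1(x)=F(x^Tu,\ x^T\hat w+\xi),\qquad f_2(x)=H(x^Tu,\ x^T\hat w+\xi).$$
For some fixed $s\le C(k+\rho^2+L)$, the function $f_1$ is $s$-simple and $f_2$ is a sum of two $s$-simple functions. Below, $\mathbb E$ averages over $\hat w$ and $\xi$.

The errors $\zeta_i=x_i^T\hat w+\xi-V_i$ have subgaussian norm at most $1/3$, so $P(|\zeta_i|\ge t)\le2e^{-9t^2}$.

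If $i\in B$ and $|\zeta_i|\le1$, then $f_1(x_i)\ge e^{-(|V_i|+1)^2/4}$. This is at least a constant multiple of $(1+|V_i|)e^{-V_i^2/2}$. So (6) gives, with an absolute constant $C_1\ge1$,
$$Q\le1+C_1\,\mathbb EN(f_1).\tag{7}$$

If $|\zeta_i|<|V_i|/2$, then $V_i+\zeta_i$ has the sign of $V_i$ and at least half its size, so $f_2(x_i)\le e^{-V_i^2/2}$. The opposite case has probability at most $2e^{-9V_i^2/4}$, and always $f_2\le2$. Hence
$$\mathbb EN(f_2)\le5Q.\tag{8}$$

*Step 3: fresh noise.* Fix $\hat w$, and let $\tilde x_i$ be an independent copy of $x_i$. The pair $(\tilde x_i^Tu,\ \tilde x_i^T\hat w+\xi)$ is jointly normal. Given its second component, the first is normal with variance
$$\theta^2=\min_\alpha\big(\sigma^2\|u-\alpha\hat w\|_2^2+\alpha^2/100\big).$$
Since $\|\hat w-w\|_2\le1$, our assumption gives $\sigma\|u-\alpha\hat w\|_2\ge\Theta-|\alpha|$. Distinguishing $|\alpha|\le\Theta/2$ from $|\alpha|>\Theta/2$ shows that $\theta\ge\Theta/20$.

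Now fix $\eta=1/(90C_1)$ and $\Theta=20\,\theta_0(\eta)$. Neither depends on $\rho$. Applying Lemma 4 conditionally on the second component yields
$$\mathbb E\mu(f_1)\le\eta\,\mathbb E\mu(f_2).\tag{9}$$

*Step 4: combination.* Lemma 1 holds for every value of $\hat w$ and $\xi$. With (9) and (8) it gives
$$\mathbb EN(f_1)\le3\eta\,\mathbb E\mu(f_2)+CsL\le9\eta\,\mathbb EN(f_2)+CsL\le45\eta\,Q+CsL.$$
By (7), $Q\le Q/2+CsL$, and the claim follows. □

We use this $\Theta$ in Section 2. There $\rho^2=72\Theta^2k/\sigma^2$, so for large $C_0$ the first alternative of Theorem 1 implies $\Psi(w)\le m$.

**Lemma 5.** *If $C_0$ is large enough and the trial value is the optimum $k$, the search returns a pair $(c,w)$.*

*Proof.* Let $w^*$ be a solution of (1) with unit two-norm, and let $u_t=2^tDw^*$. We claim that every round $t$ that is reached has a centre $c$ with $\|c-u_t\|_2\le D$. This holds for $t=0$.

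For such a centre, $c-u_t$ has at most $2k$ non-zero entries, so $u_t\in\Omega(c)$. Let $w$ be the stable point computed for $c$, and suppose that the search does not stop. Then $\Psi(w)>m$. By Theorem 1, $u_t$ is within distance $D/6$ of a multiple of $w$. In particular $w\ne0$. For one choice of sign, $v=\pm2^tDw/\|w\|_2$ satisfies $\|v-u_t\|_2\le\sqrt2D/6$.

As $[v]_k$ is a closest $k$-sparse vector to $v$, we have $\|[v]_k-u_t\|_2\le2\|v-u_t\|_2$. The new centre $2[v]_k$ is therefore within $4\sqrt2D/6<D$ of $u_{t+1}$. This proves the claim.

Suppose the last round is reached, so that $2^t\ge n$. The density of $\tilde x_i^Tu_t$ is at most $1/(\sqrt{2\pi}\,n)$, and $\int_{\mathbb R}\psi(|r|)\,dr=2$. Thus $\sum_i\mathbb E\psi(|\tilde x_i^Tu_t|)\le1$. Lemma 1, applied to the $k$-simple function $\psi(|x^Tu_t|)/2$, gives $\Psi(u_t)\le CkL$. By convexity and (4), $\Psi(w)\le\Psi(u_t)+1\le m$. So the search stops. □

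### 4.3 A Guarantee for All Parameter Values

**Theorem 2.** *Let $a_1,\dots,a_n\in[-1,1]^d$ and $0<\sigma\le1$. With probability at least $1-1/(nd)$ over the perturbation, the following holds for every separable labelling. With probability at least $1/2$ over its own random choices, the localised SFM returns a separator with at most*
$$C\,(k/\sigma^2+L)\,L$$
*features, where $k$ is the least possible number.*

*Proof.* If $n\le3m$, a basic solution of (2) meets the bound. Otherwise take the pair $(c,w)$ from Lemma 5 and consider Rounding A. By (3), $|J|\le3m<n$.

The margins indexed by $J$ are unchanged. With probability at least $1-2ne^{-2L}\ge1/2$, every other margin changes by less than one and so stays positive. The output is then a separator. By Lemma 3 it has at most $k+C(\rho^2L+m+L)$ features. □

Independent repetitions make the failure probability of the rounding exponentially small.

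### 4.4 A Constant Factor

Rounding A spends a constant number of features on each point near the hyperplane. To remove the factor $L$, one feature has to take care of about $\log d$ such points.

The next lemma makes this possible. For centred random matrices it is the quotient property of Litvak et al. [11]. We adapt the small-ball proof of Guédon et al. [5], which tolerates arbitrary bounded means. The idea of repairing violated constraints in shrinking stages goes back to Kim and Roche [8].

**Lemma 6.** *Let $\varepsilon\in(0,1)$, $q\ge1$, $n\le d^q$ and $d\ge d_0(\varepsilon,q)$. Put $M=\sigma^2d^{1-\varepsilon/2}$ and $\kappa=4/(\sigma\sqrt{\varepsilon\ln d})$. With probability at least $1-e^{-L}$, for every labelling and every $b\in\mathbb R^n$ there is $v\in\mathbb R^d$ with*
$$\|v\|_1\le\kappa\|b\|_2,\qquad\|Z^Tv-b\|_\infty\le\|b\|_2/\sqrt M.$$

*Proof.* The labels can be absorbed into $b$, so let all of them be $+1$. By comparing support functions, the claim is equivalent to
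$$\kappa\|Z\nu\|_\infty+\|\nu\|_1/\sqrt M\ge1\quad\text{whenever }\|\nu\|_2=1.\tag{10}$$
Only the set $\mathcal V$ of unit vectors with $\|\nu\|_1\le\sqrt M$ needs attention.

Let $X_1,\dots,X_d\in\mathbb R^n$ be the rows of $Z$, which are independent. Put $\lambda=\sqrt{\varepsilon\ln d}/4$. Let $\phi(t)$ be 0 for $|t|\le\sigma\lambda$, 1 for $|t|\ge2\sigma\lambda$, and linear in between.

For $\nu\in\mathcal V$, the variable $\nu^TX_j$ is normal with variance $\sigma^2$. A non-zero mean only increases its two-sided tail. So for large $d$,
$$\mathbb E\phi(\nu^TX_j)\ge P(|\mathcal N(0,1)|\ge2\lambda)\ge d^{-\varepsilon/7}.$$
Symmetrisation and contraction give
$$\mathbb E\sup_{\nu\in\mathcal V}\frac1d\sum_j\big(\mathbb E\phi(\nu^TX_j)-\phi(\nu^TX_j)\big)\le\frac{2\sqrt M}{\sigma\lambda d}\,\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|_\infty\le\frac{C\sqrt L}{\lambda\,d^{\varepsilon/4}} .$$
The last step holds because each entry of $\sum_j\epsilon_jX_j$ has subgaussian norm at most $C\sqrt d$. By bounded differences, the supremum exceeds its mean by more than $\sqrt{L/d}$ with probability at most $e^{-L}$.

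Since $L\le(q+1)\ln d+3$, both terms are $o(d^{-\varepsilon/7})$. Hence every $\nu\in\mathcal V$ has $\phi(\nu^TX_j)>0$ for some $j$. This means $\|Z\nu\|_\infty>\sigma\lambda=1/\kappa$, which proves (10). □

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $q\ge1$. Let $n\le d^q$, $a_1,\dots,a_n\in[-1,1]^d$ and $0<\sigma\le1$. With probability at least $1-1/(nd)$ over the perturbation, the following holds for every labelling whose least number of features satisfies $k\le\sigma^4d^{1-\varepsilon}$. With probability at least $1/2$ over its own random choices, the localised SFM returns a separator with at most*
$$C_{\varepsilon,q}\,\sigma^{-4}(k+L\ln L)$$
*features.*

*Proof.* We may assume that $d$ is large in terms of $\varepsilon$ and $q$, since otherwise any separator meets the bound. Fix data satisfying Lemmas 1, 2 and 6. Take the pair $(c,w)$ from Lemma 5 and consider Rounding B.

Put $\beta=\sqrt{3m}$, $r_i=\gamma_i+\frac12$ and $R=2\rho+\kappa\beta$. By (3),
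$$\sum_ie^{-\gamma_i^2}\le\beta^2.$$
From $1\le k\le\sigma^4d^{1-\varepsilon}$ we get $m\le2C_0\sigma^2d^{1-\varepsilon}L^2$, so $\sqrt M\ge8\beta$ for large $d$. Thus Lemma 6 approximates every $b$ with $\|b\|_2\le\beta$ to within $1/8$ in each entry.

We show that, except with small probability, (5) is feasible in every round and
$$\|h_t\|_1\le8^{-t}R.\tag{11}$$

*First round.* Let $b$ be the indicator vector of $\{i:\gamma_i\le1\}$. By (3), $\|b\|_2\le\beta$. Take $v$ from Lemma 6 and put $h=2(w-c)+v$. Then $\|h\|_1\le R$ and
$$z_i^T(p_0+h)\ge2\gamma_i+b_i-\tfrac18\ge r_i .$$
This proves (11) for $t=0$.

*Later rounds.* Condition on the past, and let $e_i=z_i^T(p_{t+1}-p_t-h_t)$ be the rounding errors of round $t$. Define
$$b_i=\max\{0,\ 2^t|e_i|-r_i/4\}.$$
By Lemma 3, $\|2^te_i\|_{\rm sg}\le2^{-t}/32$. For $s\ge0$ we have $(r_i/4+s)^2\ge\gamma_i^2/16+1/64+s^2$. Therefore
$$P(b_i>s)\le2\exp(-\gamma_i^2-16\cdot4^t-s^2).\tag{12}$$
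Integration gives $\mathbb E\|b\|_2^2\le2\beta^2e^{-16\cdot4^t}$. By Markov's inequality, $\|b\|_2\le4^{-t}\beta/8$ except with probability $128\cdot16^te^{-16\cdot4^t}$. These probabilities sum to less than $1/4$.

When this bound holds, take $v$ from Lemma 6 for this $b$. Then $\|2^{-t}v\|_1\le8^{-t-1}R$. Since $r_i\ge1/2$,
$$z_i^T(p_{t+1}+2^{-t}v)\ge2^{-t}\Big(r_i-\big(\tfrac{r_i}4+b_i\big)+b_i-\tfrac18\Big)\ge2^{-t-1}r_i .$$
So $2^{-t}v$ is feasible in round $t+1$, which proves (11) for that round.

*Last round.* We have $4^T\ge\ln m$. By (12) with $s=0$, the vector $b$ of round $T$ is non-zero with probability at most $6m\cdot m^{-16}<1/4$. If $b=0$, then $z_i^Tp_{T+1}\ge\frac34\,2^{-T}r_i>0$ for all $i$, so $p_{T+1}$ is a separator.

*Number of features.* By Lemma 3 and (11), round $t$ adds at most $C(4^{-t}R^2+L)$ features. Hence
$$\|p_{T+1}\|_0\le k+CR^2+CL(T+1).$$
Since $m\le M\le d$, we have $T+1\le C\ln L$. Finally,
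$$R^2\le8\rho^2+\frac{96\,m}{\sigma^2\varepsilon\ln d}\le C_{\varepsilon,q}\,\sigma^{-2}(k/\sigma^2+L).\qquad\square$$

### 4.5 The Dependence on the Noise Level

In *negatively spiked sparse PCA*, one has to distinguish samples from $\mathcal N(0,I_d)$ and samples from $\mathcal N(0,I_d-(1-\eta)vv^T)$. The unknown unit vector $v$ has $k$ entries $\pm k^{-1/2}$. We consider the near-critical case $0\le\eta\le1/k$, with $d=k^q$ for a fixed integer $q\ge3$.

Polynomial-time tests are conjectured to need $k^{2-o(1)}$ samples. Lower bounds for low-degree polynomials support this conjecture, and it has been used to argue hardness of sparse regression [2,6]. The following reduction is unconditional.

**Theorem 4.** *Let $\delta\in(0,1)$. Suppose that an algorithm with running time polynomial in $n$, $d$ and $1/\sigma$ has the following property for all $a_i$ and $\sigma$, with all labels $+1$. With probability at least $1/3$ over the perturbation and its own random choices, either the data are not separable or it returns a separator whose number of features is within a factor $\sigma^{-2+\delta}L^{O(1)}$ of the optimum. Then the above testing problem can be solved in polynomial time from $k^{2-\delta/5}$ samples, with error probability tending to zero.*

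*Proof.* Take $n=\lceil k^{2-\delta/4}\rceil$ samples $x_i^0$. Put $r=\lceil104(q+3)/\delta\rceil$ and $\sigma=1/(8\sqrt{kL})$, and draw $g_1,\dots,g_n$. For each of the polynomially many $\omega\in\{0,\pm1\}^d$ with $r$ non-zero entries, run the algorithm on
$$x_i=a_i+\sigma g_i,\qquad a_i=\frac{x_i^0+(5\sqrt L/r)\,\omega}{8\sqrt L}.$$
Report a spike if some run returns a separator with at most $k^{2-7\delta/16}$ features. In both cases all $a_i$ lie in $[-1,1]^d$ with probability $1-o(1)$.

Suppose there is a spike, and let $\omega$ agree with the signs of $v$ on $r$ coordinates of its support. Then $8\sqrt L\,x_i^Tv$ is normal with mean $5\sqrt{L/k}$ and variance at most $2/k$. So $v$ is a separator with probability $1-o(1)$. With probability at least $1/3-o(1)$, the algorithm returns at most $k^{2-\delta/2}L^{O(1)}$ features, and a spike is reported.

Suppose there is no spike. For any $\omega$ and any unit vector $w$, the variable $8\sqrt L\,x_i^Tw$ is normal with variance at least one and mean at most $5\sqrt{L/r}$. For large $k$ it is negative with probability at least $e^{-13L/r}\ge k^{-\delta/8}$.

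Apply Lemma 1 to the independent points $x_i^0+g_i/\sqrt k$. It covers affine halfspaces, and hence all $\omega$ at once. With probability at least $1-e^{-L}$, every separator with $s$ features satisfies $nk^{-\delta/8}\le CsL$. So $s>k^{2-7\delta/16}$ for large $k$, and no spike is reported.

Finally, repeat the test on $\lceil\ln k\rceil$ independent batches, and report a spike if any batch does. □

## 5 Conclusions

A Gaussian perturbation makes the least number of features approximable for arbitrary bounded data and arbitrary labels. The approximation factor is $\sigma^{-2}$ up to logarithms, and this exponent is conditionally optimal. For polynomially many points and $L\ln L\le k\le\sigma^4d^{1-\varepsilon}$, the factor is $O(\sigma^{-4})$, independent of the size of the dataset.

The proof rests on the principle proposed in [10], that a normalisation is reliable when it averages over many points. In Theorem 1 the average runs over the points near the current hyperplane. If there are many, they reveal the direction of an optimal solution. If there are few, rounding yields a sparse separator.

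Several questions remain open. We do not know whether the exponent 4 in Theorem 3 can be lowered, or whether the additive term $L\ln L$ can be removed. Our constants are large, and we have not tested the method experimentally.
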